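# Minimax Estimation and Heterogeneity Pursuit in Dirichlet-Multinomial Mixture Regression with Many Taxa and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbiome profiles are often clustered with adjustment for covariates, using count tables with many taxa and many zeros. For the Dirichlet-multinomial mixture regression (DMMR) model, Liu et al. (2025) proved that some local maximizer of a group lasso penalized likelihood is root-$n$ consistent. Their theorem fixes all dimensions and assumes identifiability and a nonsingular information matrix. We replace these assumptions by explicit conditions and prove a finite-sample bound for every global maximizer over a bounded parameter set. With $p$ taxa, $q$ covariates of which $s$ are relevant, $M$ reads per sample, and over-dispersion of order $1/A$ with $1\le A\le\min(p,M)$, the squared coefficient error per taxon is of order
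$$\frac{s\{p+\log(eq/s)\}}{n\,\min\{p,\;A\log(1+M/A)\}}.$$
A matching lower bound shows that this rate is minimax optimal. Up to constants, the denominator is the expected number of nonzero entries of the count table. Both $p$ and $q$ may exceed $n$. Under a minimum signal condition, the adaptive estimator recovers exactly which effects are null, homogeneous and heterogeneous.

Keywords: Count data; Group lasso; Minimax rate; Mixture models; Sequencing depth.

## 1 Introduction

Dirichlet-multinomial (DM) mixtures are a standard way to group microbiome samples into communities (Holmes et al., 2012), and DM regression relates taxon counts to covariates (Chen and Li, 2013). Liu et al. (2025) combined the two in the DMMR model. Following Li et al. (2022), they split each covariate effect into a common part and cluster-specific parts, and they penalize each part by its Euclidean norm. Their main theorem gives a root-$n$ consistent local maximizer when the numbers of taxa, covariates and clusters are fixed. A corollary shows that an adaptive version sets the null parts to zero.

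Earlier theory for mixture regression is of two kinds. The first concerns rates in the sample size for a given model. It includes the local analyses of Khalili and Chen (2007) and Liu et al. (2025), which use the conditions of Fan and Li (2001), and the results on over-specified mixtures of Do et al. (2022) and Khalili et al. (2026). The second allows many covariates. Städler et al. (2010) treat a scalar response, and Liang et al. (2018) a fixed number of responses. Related results cover sparse Gaussian location mixtures (Pham et al., 2026). Without a mixture, group-sparse rates are known for linear regression (Lounici et al., 2011) and for multinomial classification (Abramovich et al., 2021).

These results do not describe how the accuracy of DMMR depends on the number of taxa, the sequencing depth or the over-dispersion. That dependence is hidden in the assumed curvature of the likelihood. Identifiability is also a real restriction. Nguyen and Gupta (2026) show that Dirichlet mixtures with fewer components than categories are identifiable, whereas unrestricted Dirichlet and DM mixtures are not.

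This paper determines that dependence for a fixed number of clusters. We show that a sample of $M$ reads carries the information of about $\min\{p,A\log(1+M/A)\}$ independent reads, and that the estimator of Liu et al. attains the resulting minimax rate. The main step is a lower bound on the Hellinger distance between two DM mixtures that is uniform in $p$, $M$ and $A$. A second bound, conditional on the cluster labels, covers the range $p>n$, where the Hellinger distance saturates. To our knowledge the rate is new even for a single cluster.

Several tools are borrowed. The urn representation is due to Blackwell and MacQueen (1973), and the role of the number of observed types goes back to Ewens (1972). Inverse bounds by compactness follow Chen (1995). Wei and Nguyen (2022) obtained inverse bounds that improve with sequence length for mixtures of product distributions. We use a chaining inequality of Baraud (2010), the averaged likelihood ratio described by van de Geer (2000), and a small-ball condition in the style of Mendelson (2015). We pass from sparse to general parameters by Maurey's sampling argument (Pisier, 1981), an approach to penalized likelihood developed by Barron and coauthors (see Chatterjee and Barron, 2014).

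Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. Supplement A develops the properties of the DM family that we need, and Supplement B proves the theorems.

## 2 Dirichlet-Multinomial Mixture Regression Framework

### 2.1 Model and Penalized Likelihood

We observe independent copies $(m_i,x_i)$, $i=1,\dots,n$, of a count vector $m\in\mathbb N^p$ with total $M$ and a covariate vector $x\in\mathbb R^q$. A hidden label $S$, independent of $x$, equals $k\in\{1,\dots,K\}$ with probability $\pi_k$. Given $x$ and $S=k$, the counts are DM with Dirichlet parameter $\alpha^{[k]}(x)/\theta_k$, where
$$\alpha^{[k]}(x)=\operatorname{softmax}\big(\beta_0^{[k]}+B^{[k]\top}x\big),\qquad \mathbf 1^\top\beta_0^{[k]}=0,\quad B^{[k]}\mathbf 1=0 .$$
Let $\Theta$ collect the parameters, let $\Theta^\star$ be their true value, and let $\ell(\Theta)$ be the log-likelihood.

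Row $l$ of $B^{[k]}$ is decomposed as $\beta_l^{[k]}=\delta_l^{[0]}+\delta_l^{[k]}$, with $\sum_{k=1}^K\delta_l^{[k]}=0$. We index these groups by $g=(k,l)$, $0\le k\le K$, and write $\delta_g=\delta_l^{[k]}$. The criterion of Liu et al. (2025) is
$$\ell(\Theta)-n\lambda\sum_g\|\delta_g\|,\tag{1}$$
where $\|\cdot\|$ is the Euclidean norm.

### 2.2 Parameter Space and Loss

Fix $L\ge\max(2,K)$. Let $A\ge1$ be the order of magnitude of $1/\theta_k$; for fixed dispersions, take $A=1$. Let $\Omega_L$ be the set of parameters that satisfy the linear constraints above and
$$\pi_k\ge1/L,\qquad|\log(A\theta_k)|\le L,\qquad\|\beta_0^{[k]}\|_\infty\le L,\qquad\sum_g\|\delta_g\|_\infty\le L .$$
No sparsity constraint is imposed. Define
$$N=\min\{p,\;A\log(1+M/A)\},\qquad\rho=N/p .$$
Supplement A shows that each count is nonzero with probability of order $\rho$. Thus $N$ is the order of the expected number of taxa observed in one sample.

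Put $\tilde x=(1,x^\top)^\top$. Let $W_k$ be the $(q+1)\times p$ matrix whose first row is $\beta_0^{[k]}-\log(A\theta_k)\mathbf 1$ and whose other rows form $B^{[k]}$. Then
$$\|W_k-W_k^\star\|_F^2=p\log^2(\theta_k/\theta_k^\star)+\|\beta_0^{[k]}-\beta_0^{[k]\star}\|^2+\|B^{[k]}-B^{[k]\star}\|_F^2 .$$
We measure error up to a permutation $\sigma$ of the labels:
$$d^2(\Theta)=\min_\sigma\sum_{k=1}^K\big\{(\pi_{\sigma(k)}-\pi_k^\star)^2+\rho\|W_{\sigma(k)}-W_k^\star\|_F^2\big\}.$$

## 3 Theoretical Guarantee

Unless stated otherwise, positive constants $c,C,C_0$ and the constants implied by $\asymp$ depend only on $K$ and $L$. The values of $c$ and $C$ may change from line to line.

**Assumption 1.**

1. $p\ge2K$, $M\ge4K-2$ and $1\le A\le\min(p,M)$.
2. $\Theta^\star\in\Omega_L$ has at most $s$ relevant covariates, where $1\le s\le q$, and $\|W_k^\star-W_{k'}^\star\|_F\ge\sqrt p/L$ for $k\ne k'$.
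3. $\|x\|_\infty\le1$, and $E\exp\{(v^\top x)^2/L^2\}\le2$ for all unit vectors $v$. With $\omega=\sup_{\|v\|=1}\Pr(|v^\top\tilde x|\le1/L)$, one of the following holds:
   - (i) $\omega\le1/(2K^2)$;
   - (ii) $\omega\le1-1/L$, and $|\log(\theta_k^\star/\theta_{k'}^\star)|\ge1/L$ for $k\ne k'$.

Alternative (i) is meant for continuous designs, such as independent uniform covariates. It allows equal weights and equal dispersions. Alternative (ii) admits discrete designs, such as independent random signs. Some such distinction is needed: with one binary covariate and equal weights and dispersions, the labels can be exchanged at one level of the covariate (compare Hennig, 2000).

Set
$$b=p+\log(eq/s),\qquad\lambda_0=\sqrt{\rho b/n}.$$

**Theorem 3.1 (Estimation Rate).** *There are constants $C_0,C,c$ with the following property. Suppose that Assumption 1 holds and*
$$n\ge C_0\{s+\log(eq)\}\log(eq),\qquad n\rho\ge2\log p.\tag{2}$$
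*For each $t\ge1$ there is an event of probability at least $1-2e^{-t}-Ce^{-cn\rho}$ on which*
$$d^2(\widehat\Theta)\le C\Big(\frac{sb+t}{n}+\frac{s\lambda^2}{\rho}\Big)$$
*for every $\lambda\ge C_0\lambda_0$ and every $\widehat\Theta\in\Omega_L$ at which (1) is at least its value at $\Theta^\star$. If $s=q$, the bound holds for every $\lambda\ge0$.*

*In particular, for $\lambda=C_0\lambda_0$, every global maximizer of (1) over $\Omega_L$ satisfies, after relabeling,*
$$\sum_k\Big\{\log^2\frac{\widehat\theta_k}{\theta_k^\star}+\frac{\|\widehat\beta_0^{[k]}-\beta_0^{[k]\star}\|^2+\|\widehat B^{[k]}-B^{[k]\star}\|_F^2}{p}\Big\}\le C\,\frac{sb+t}{nN}.\tag{3}$$

**Theorem 3.2 (Minimax Lower Bound).** *Suppose that part 1 of Assumption 1 holds, $\|x\|_\infty\le1$ and $nN\ge s^2b$. For every estimator there is a $\Theta^\star$, satisfying part 2 and the dispersion condition in 3(ii), for which*
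$$\Pr\Big\{\min_\sigma\frac1p\sum_k\|\widehat B^{[\sigma(k)]}-B^{[k]\star}\|_F^2\ge c\,\frac{sb}{nN}\Big\}\ge\frac1{15}.$$

The condition $nN\ge s^2b$ is used only to keep the least favorable parameters inside $\Omega_L$.

For selection we use adaptive weights (Zou, 2006). Let $\widehat\Theta$ be the estimator in (3), and label $\Theta^\star$ to match it. Fix $\gamma>0$ and put $w_g=\|\widehat\delta_g\|^{-\gamma}$, with the convention $\infty\cdot0=0$. Let $\check\Theta$ be any maximizer over $\Omega_L$ of
$$\ell(\Theta)-n\lambda'\sum_gw_g\|\delta_g\|.$$
Write $\delta_{\min}$ for the smallest nonzero $\|\delta_g^\star\|$, and put $\varepsilon_n=\{(sb+t)/(n\rho)\}^{1/2}$.

**Corollary 3.3 (Exact Selection).** *There are constants $C_1,C$, depending only on $K,L,\gamma$, with the following property. Under the conditions of Theorem 3.1, suppose that*
$$C_1\rho\,\varepsilon_n^{1+\gamma}\le\lambda'\le\rho\,\varepsilon_n\delta_{\min}^\gamma/\sqrt s.\tag{4}$$
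*Then, on the event of that theorem, $d^2(\check\Theta)\le C(sb+t)/n$ and $\{g:\check\delta_g\ne0\}=\{g:\delta_g^\star\ne0\}$.*

Three special cases show what the results add.

*Fixed dimensions.* Take $A=1$ and $s=q$. Let $p\ge2K$ and $M\ge4K-2$, let the components be distinct, and let $x$ have a density on $[-1,1]^q$. Then Assumption 1 holds for large $L$. Theorem 3.1 gives root-$n$ consistency for every $\lambda=O(n^{-1/2})$. This is the rate of Liu et al., now for all global maximizers and without their regularity assumption. Their tuning conditions, $\lambda'\sqrt n\to0$ and $\lambda'n^{(1+\gamma)/2}\to\infty$, imply (4) for each fixed $t$ and all large $n$.

*Fixed dispersion and many taxa.* Here $N=\min\{p,\log(1+M)\}$. Halving the squared error requires twice as many subjects, or roughly the square of the sequencing depth.

*More taxa than subjects.* If $A\asymp p$, then $N\asymp p$ and the rate is $s\{1+\log(eq/s)/p\}/n$. Condition (2) then allows $p$ to be exponential in $n$.

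Replacing $\log(eq/s)$ by $\log(eq)$ in $\lambda$ gives a tuning parameter that does not involve $s$, at the cost of the same replacement in the rate.

## 4 Discussion

The accuracy of DMMR is governed by the number of nonzero counts in the table, and the group lasso estimator uses this information optimally up to constants. Unknown cluster labels cost at most a constant factor in the error of the covariate effects.

The results have limits. The number of clusters is fixed and known, and $A$ must be known up to a constant factor. Covariates and log-ratios are bounded, so the taxa have comparable expected abundances. The nearly multinomial range $A\gg\min(p,M)$ is not covered. There may also be fixed-dimensional models outside Assumption 1 to which the local theorem of Liu et al. applies. Optimality is proved for the covariate effects only, and the bound on the mixing weights is informative only when $sb$ is small compared with $n$. Finally, Theorem 3.1 covers any computed solution whose criterion value reaches that of $\Theta^\star$, but we do not prove that the EM algorithm finds one.

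## References

Abramovich, F., Grinshtein, V. and Levy, T. (2021). Multiclass classification by sparse multinomial logistic regression. *IEEE Trans. Inform. Theory* 67.

Baraud, Y. (2010). A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. *Bernoulli* 16. arXiv:0909.1863.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.

Chatterjee, S. and Barron, A. (2014). Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Chen, J. and Li, H. (2013). Variable selection for sparse Dirichlet-multinomial regression with an application to microbiome data analysis. *Ann. Appl. Stat.* 7.

Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

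Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *J. Classification* 17.

Holmes, I., Harris, K. and Quince, C. (2012). Dirichlet multinomial mixtures: generative models for microbial metagenomics. *PLoS ONE* 7.

Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. *J. Amer. Statist. Assoc.* 102.

Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Li, Y., Yu, C., Zhao, Y., Yao, W., Aseltine, R. H. and Chen, K. (2022). Pursuing sources of heterogeneity in modeling clustered population. *Biometrics* 78.

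Liang, J., Chen, K., Lin, M., Zhang, C. and Wang, F. (2018). Robust finite mixture regression for heterogeneous targets. *Data Min. Knowl. Discov.* 32.

Liu, Z., Yin, X., Zhou, Y., Li, G. and Chen, K. (2025). Dissecting microbial community structure and heterogeneity via multivariate covariate-adjusted clustering. arXiv:2508.11036.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

Pham, T., Rinaldo, A. and Ho, N. (2026). Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

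Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.* 50.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.

## Supplement A: Additional Details on the Dirichlet-Multinomial Family

Part 1 of Assumption 1 is in force throughout this supplement.

### A.1 A Single Component

Let $\mathcal B=[-12L,12L]^p$. For $\zeta\in\mathcal B$ with coordinate mean $\bar\zeta$, put
$$\alpha=\operatorname{softmax}(\zeta),\qquad a_+=Ae^{\bar\zeta},\qquad a=a_+\alpha,\qquad f_\zeta(m)=\frac{M!}{\prod_jm_j!}\,\frac{(a)_m}{(a_+)_M}.$$
Here $(y)_r=y(y+1)\cdots(y+r-1)$ and $(a)_m=\prod_j(a_j)_{m_j}$. For $\Theta\in\Omega_{4L}$, cluster $k$ has law $f_{\zeta_k(x)}$, where $\zeta_k(x)=W_k^\top\tilde x\in\mathcal B$.

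Sums over $r$ start at $0$. With $H=\sum_{r<M}(a_++r)^{-1}$, we have
$$N\ge A\log2,\quad\alpha_j\asymp1/p,\quad\alpha_j\le1-c,\quad a_j\asymp A/p\le C\rho,\quad H\asymp\log(1+M/A).\tag{S1}$$
The score for $u_j=\log a_j$ is
$$\xi_j(a)=\sum_{r<m_j}\frac{a_j}{a_j+r}-a_jH .$$
When $\zeta$ moves in direction $v$, we have $\dot u_j=v_j-\langle\alpha,v\rangle+\bar v$. Therefore
$$\langle v,\nabla\log f_\zeta\rangle=\langle\dot u,\xi(a)\rangle,\qquad\|\dot u\|\le C\|v\|,\qquad\|\dot u\|_\infty\le3\|v\|_\infty.\tag{S2}$$

The reads can be generated by a Pólya urn. Take independent $J_0,\dots,J_{M-1}\in\{0,\dots,p\}$ with $\Pr(J_r=j)=a_j/(a_++r)$ for $j\ge1$. Read $r+1$ is taxon $J_r$ if $J_r\ne0$, and otherwise it copies a uniformly chosen earlier read. The reads are exchangeable. They can therefore also be obtained from $m$ by a random ordering, which involves no parameter.

**Lemma A.1.** *Let $\zeta,\zeta^\circ\in\mathcal B$ and $m\sim f_{\zeta^\circ}$.*

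*(a) If $\|v\|_\infty\le c$, then $X=\langle v,\nabla\log f_\zeta(m)\rangle$ satisfies $\log Ee^{X-EX}\le C\rho\|v\|^2$.*

*(b) $\mathrm{KL}(f_{\zeta^\circ}\|f_\zeta)\le C\rho\|\zeta-\zeta^\circ\|^2$.*

*(c) There are functions $U_j(m)\ge0$, depending on neither $\zeta$ nor $\zeta^\circ$, such that $\log Ee^{cU_j}\le C\rho$, $|\partial_j\log f_\zeta|\le U_j$, and*
$$|v^\top\nabla^2\log f_\zeta\,v|\le\sum_jU_jv_j^2\quad\text{for all }v\perp\mathbf 1 .$$

*Proof.* We first show that
$$\log Ee^{\langle v,\xi(a^\circ)\rangle}\le C\rho\|v\|^2\qquad(\|v\|_\infty\le1/2).\tag{S3}$$
The observed score is the conditional expectation of any complete-data score. By Jensen's inequality it suffices to bound the latter, and we use two completions.

In the urn, the complete score is $\#\{r:J_r=j\}-a_j^\circ H^\circ$. Its log moment generating function is at most
$$H^\circ\sum_ja_j^\circ(e^{v_j}-1-v_j)\le C(A/p)\log(1+M/A)\|v\|^2 .$$
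Alternatively, write the Dirichlet vector as normalized independent gamma variables $G_j$. The complete score is then $a_j^\circ\{\log G_j-\psi(a_j^\circ)\}$, where $\psi$ is the digamma function. Its log moment generating function is
$$\sum_j\big\{\log\Gamma(a_j^\circ+a_j^\circ v_j)-\log\Gamma(a_j^\circ)-a_j^\circ v_j\psi(a_j^\circ)\big\}\le C\|v\|^2,$$
because $\psi'(y)\le y^{-2}+y^{-1}$ and $a_j^\circ\le C$. The smaller of the two bounds gives (S3).

Next let $\phi_j:\mathbb N\to[0,C]$ be nondecreasing with $\phi_j(0)=0$. We claim that
$$\log E\exp\sum_jv_j\{\phi_j(m_j)-E\phi_j(m_j)\}\le C\rho\|v\|^2\qquad(\|v\|_\infty\le1).\tag{S4}$$
Given $m_j$, the other counts are DM with depth $M-m_j$, and in the urn all counts increase with the depth. Chebyshev's association inequality, applied to one coordinate at a time, gives
$$E\prod_jF_j(m_j)\le\prod_jEF_j(m_j)$$
for nonnegative $F_j$ that are all nondecreasing or all nonincreasing. Also $\Pr(m_j>0)\le\min(1,a_j^\circ H^\circ)\le C\rho$, so each bounded variable $\phi_j(m_j)$ has variance at most $C\rho$. This proves (S4) when the $v_j$ have one sign. The general case follows by the Cauchy–Schwarz inequality.

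Direct subtraction gives
$$\xi_j(a)=\frac{a_j}{a_j^\circ}\xi_j(a^\circ)+\Big(1-\frac{a_j}{a_j^\circ}\Big)\phi_j(m_j)+a_j(H^\circ-H),\tag{S5}$$
where
$$\phi_j(m_j)=\sum_{r<m_j}\frac{a_ja_j^\circ}{(a_j+r)(a_j^\circ+r)}\le C\,1\{m_j>0\}.$$
Part (a) follows from (S2)–(S5) and Cauchy–Schwarz.

We have $|H^\circ-H|\le C|\bar\zeta-\bar\zeta^\circ|$, since $a_+\sum_r(a_++r)^{-2}\le C$. Taking expectations in (S5) and using (S1) and (S2) gives $\|E\xi(a)\|\le C\rho\|\zeta-\zeta^\circ\|$. Integration along the segment from $\zeta^\circ$ to $\zeta$ proves (b).

For (c), put $U_j'=1\{m_j>0\}+\sup_{\zeta\in\mathcal B}|\xi_j(a)|$. By (S5),
$$U_j'\le C\big(|\xi_j(a^\circ)|+1\{m_j>0\}+\rho\big).$$
If $\rho=1$, apply (S3) with both signs. If $\rho<1$, apply it to the bound $|\xi_j(a^\circ)|\le\xi_j(a^\circ)+2a_j^\circ H^\circ\le\xi_j(a^\circ)+C\rho$. In both cases $\log Ee^{cU_j'}\le C\rho$. By convexity, $U_j=C(U_j'+p^{-1}\sum_iU_i')$ satisfies a bound of the same form.

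The bound on $\partial_j\log f_\zeta$ follows from the formula for $\dot u$. In a direction $v\perp\mathbf 1$ the total $a_+$ is constant, and the second derivative of $\log f_\zeta$ equals
$$\sum_j\xi_j(a)(\dot u_j^2+\ddot u_j)-\sum_j\dot u_j^2\sum_{r<m_j}\frac{a_j^2}{(a_j+r)^2},\qquad\ddot u_j=-\sum_i\alpha_i\dot u_i^2 .$$
Since $\dot u_j^2+|\ddot u_j|\le C(v_j^2+\|v\|^2/p)$, part (c) follows. ∎

### A.2 Presence and Absence of Taxa

The next lemma shows that presence indicators retain a fixed fraction of the information. Put $M'=\min\{M,\lceil Ae^{p/A}\rceil\}$. Then
$$M'\ge\max(A,2),\qquad N\le A\log(1+M'/A)\le2N .$$
Let $Z_j$ indicate that taxon $j$ occurs among the first $M'$ reads. Equivalently, $J_r=j$ for some $r<M'$. Write $\mu(\zeta)=E_\zeta Z$.

**Lemma A.2.** *For $\zeta,\zeta'\in\mathcal B$ the following hold.*

*(a) $\mu_j(\zeta)\asymp\rho$ and $\|\mu(\zeta)-\mu(\zeta')\|\asymp\rho\|\zeta-\zeta'\|$.*

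*(b) Let $X=\langle v,Z-\mu(\zeta)\rangle$ and $Y=\langle w,Z-\mu(\zeta)\rangle$, where $\|w\|_\infty\le1$. Then*
$$E_\zeta X^2\le C\rho\|v\|^2,\qquad E_\zeta X^2Y^2\le CN\rho\|v\|^2,\qquad E_\zeta Y^4\le CN^2 .$$

*(c) $\mathrm{KL}(f_\zeta\|f_{\zeta'})\ge c\rho\|\zeta-\zeta'\|^2$.*

*Proof.* (a) We have $\mu_j=1-\prod_{r<M'}(1-y_r)$, where $y_r=\alpha_ja_+/(a_++r)\le1-c$ and $\sum_ry_r\asymp\rho$. Hence $\mu_j\asymp\rho$ and $1-\mu_j\asymp1$. As a function of $(\alpha_j,a_+)$,
$$\frac{\partial\mu_j}{\partial\log\alpha_j}\asymp\sum_ry_r\asymp\rho,\qquad\frac{\partial\mu_j}{\partial\log a_+}\asymp\sum_r\frac{r\,y_r}{a_++r}\asymp\rho .$$
For the last relation, note that the terms with $r\ge A/4$ carry a fixed fraction of $\sum_{r<M'}(A+r)^{-1}$. They sum to at least $c$ because $M'\ge\max(A,2)$, and the other terms sum to at most $2$.

By the mean value theorem,
$$\mu_j(\zeta)-\mu_j(\zeta')=\rho\{\kappa_j\,p(\alpha_j-\alpha_j')+\kappa_j'(\bar\zeta-\bar\zeta')\},\qquad\kappa_j,\kappa_j'\asymp1 .$$
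Divide by $\kappa_j$ and sum over $j$. The first terms cancel, so $\rho\sqrt p\,|\bar\zeta-\bar\zeta'|\le C\|\mu(\zeta)-\mu(\zeta')\|$. Substituting back bounds $\rho p\|\alpha-\alpha'\|$ in the same way. The reverse inequality is immediate from the display. Finally, $\|\zeta-\zeta'\|\asymp p\|\alpha-\alpha'\|+\sqrt p\,|\bar\zeta-\bar\zeta'|$.

(b) Put $v_0=w_0=0$. Let $X_r,Y_r$ be the values of $X,Y$, viewed as functions of $(J_0,\dots,J_{M'-1})$, when $J_r$ is replaced by $0$. They are independent of $J_r$, and
$$|X-X_r|\le|v_{J_r}|,\quad|Y-Y_r|\le|w_{J_r}|,\quad\sum_rEv_{J_r}^2\le C\rho\|v\|^2,\quad\sum_rEw_{J_r}^2\le CN .$$
The Efron–Stein inequality gives $EX^2\le C\rho\|v\|^2$ and $EY^2\le CN$. The same bounds follow for $X_r$ and $Y_r$. A second application gives
$$\operatorname{Var}(XY)\le3\sum_r\big(Ev_{J_r}^2\,EY_r^2+EX_r^2\,Ew_{J_r}^2+Ev_{J_r}^2\big)\le CN\rho\|v\|^2 .$$
Add $(EXY)^2\le EX^2\,EY^2$ to obtain the second bound, and take $v=w$ for the third.

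(c) Data processing, the variational formula for KL, and (S4) at depth $M'$ give
$$\mathrm{KL}(f_\zeta\|f_{\zeta'})\ge\langle v,\mu(\zeta)-\mu(\zeta')\rangle-C\rho\|v\|^2\qquad(\|v\|_\infty\le1).$$
Take $v=c\{\mu(\zeta)-\mu(\zeta')\}/\rho$ and use (a). ∎

### A.3 A Uniform Inverse Bound for Mixtures

Let $Q_a^{(r)}$ be the law of the first $r$ reads from an urn with parameter $a\in(0,\infty)^{p_0}$. It gives probability $(a)_m/(a_+)_r$ to each sequence with count vector $m$.

**Lemma A.3.** *Let $p_0\ge\nu$ and $r\ge2\nu-2$.*

*(a) The laws $Q_a^{(r)}$ at any $\nu$ distinct points are linearly independent.*

*(b) If $\nu=2K$, the laws $Q_a^{(r)}$ and their first partial derivatives at any $K$ distinct points are linearly independent.*

*Proof.* The case $\nu=1$ is trivial. A linear relation defines a functional on polynomials in $a$,
$$\Lambda\varphi=\sum_k\Big[(c_k+\langle v_k,\nabla\rangle)\frac{\varphi(a)}{(a_+)_r}\Big]_{a=a_k},$$
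where $v_k=0$ in case (a). The relation says that $F(m)=\Lambda((a)_m)$ vanishes whenever $|m|=\sum_jm_j=r$.

There are at most $\nu\le p_0$ points among the $a_k$ and $a_k+v_k$. They therefore lie in a hyperplane $\langle w,a\rangle=w_0$ with $w\ne0$. Thus $\Lambda$ annihilates every multiple of $\langle w,a\rangle-w_0$, and
$$\sum_jw_jF(m+e_j)=(w_0+\langle w,m\rangle)F(m).\tag{S6}$$

Put $r_0=r-\nu+1\ge\nu-1$. We claim that for some $j$,
$$w_0+r_0w_j+\langle w,m\rangle\ne0\quad\text{whenever }|m|\le\nu-2 .$$
If the entries of $w$ are all nonnegative or all nonpositive, then $w_0=\langle w,a_1\rangle$ is nonzero with the same sign, and any $j$ works. Otherwise let $w_+>0>w_-$ be the extreme entries. At an index attaining $w_+$, the expression is at least $w_0+r_0w_++(\nu-2)w_-$. At an index attaining $w_-$, it is at most $w_0+r_0w_-+(\nu-2)w_+$. The first number exceeds the second, so the first is positive or the second is negative. This proves the claim.

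Downward induction in (S6) now gives $F(r_0e_j+m)=0$ for all $|m|\le\nu-1$. We have $(a)_{r_0e_j+m}=(a_j)_{r_0}(a+r_0e_j)_m$, and the second factors span the polynomials of degree at most $\nu-1$. Hence $\Lambda((a_j)_{r_0}\varphi)=0$ for all such polynomials $\varphi$.

These polynomials interpolate arbitrary values at $\nu$ points. If $\nu=2K$, they interpolate arbitrary values and gradients at $K$ points: use affine multiples of $\prod_{k'\ne k}\|a-a_{k'}\|^2$. Since $(a_j)_{r_0}/(a_+)_r$ is smooth and positive, all $c_k$ and $v_k$ vanish. ∎

Write $h^2(f,f')=\sum_m(\sqrt{f(m)}-\sqrt{f'(m)})^2$.

**Lemma A.4.** *Let $f=\sum_{k\le K}\pi_kf_{\zeta_k}$ and $f^\star=\sum_{k\le K}\pi_k^\star f_{\zeta_k^\star}$, with all weights at least $1/(4L)$ and all parameters in $\mathcal B$. Suppose that $\|\zeta_k^\star-\zeta_{k'}^\star\|\ge\kappa\sqrt p$ for $k\ne k'$. Then*
$$h^2(f,f^\star)\ge c\min\Big[1,\ \min_\sigma\sum_k\big\{(\pi_{\sigma(k)}-\pi_k^\star)^2+\rho\|\zeta_{\sigma(k)}-\zeta_k^\star\|^2\big\}\Big],$$
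*where $c$ depends only on $K,L,\kappa$.*

*Proof.* Constants in this proof may depend on $\kappa$. Write $h=h(f,f^\star)$, $\mu_k=\mu(\zeta_k)$ and $\mu_k^\star=\mu(\zeta_k^\star)$. We choose a small $\epsilon\in(0,\kappa/2)$ and then a large $N_0$.

*Case 1: $N\ge N_0$.* Suppose that $\|\zeta-\zeta'\|\ge\epsilon\sqrt p$. If $Z$ is at least as close to $\mu(\zeta')$ as to $\mu(\zeta)$, then $|\langle w,Z-\mu(\zeta)\rangle|\ge c\epsilon^2N$, where $w=\{\mu(\zeta)-\mu(\zeta')\}/\rho$ has bounded entries. By Lemma A.2, this event has $f_\zeta$-probability at most $C/(\epsilon^4N)$.

If some $\zeta_k^\star$ is at distance at least $\epsilon\sqrt p$ from every $\zeta_{k'}$, consider the event that $Z$ is strictly closer to $\mu_k^\star$ than to every $\mu_{k'}$. For large $N_0$, its probability is at least $\pi_k^\star/2$ under $f^\star$ and at most $\pi_k^\star/4$ under $f$. Then $h\ge c$, as required.

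Otherwise we can relabel so that $\|\zeta_k-\zeta_k^\star\|\le\epsilon\sqrt p$ for all $k$. Put
$$\eta_k=\pi_k-\pi_k^\star,\qquad v_k=(\mu_k-\mu_k^\star)/\rho,\qquad\Delta^2=\sum_k(\eta_k^2+\rho\|v_k\|^2).$$
By Lemma A.2(a), it suffices to prove $h^2\ge c\min(1,\Delta^2)$.

Let $\mathcal V_k$ be the event that $\mu_k^\star$ is the closest of $\mu_1^\star,\dots,\mu_K^\star$ to $Z$, with ties broken by index. We use the test statistic
$$G=\sum_k1_{\mathcal V_k}G_k,\qquad G_k=\eta_k+\langle v_k,Z-\mu_k^\star\rangle .$$
Let $\zeta$ lie on the segment from $\zeta_k^\star$ to $\zeta_k$, and put $w_{kk'}=(\mu_k^\star-\mu_{k'}^\star)/\rho$. Outside $\mathcal V_k$, we have $\langle w_{kk'},Z-\mu_k^\star\rangle\le-cN$ for some $k'\ne k$. Also $|\langle w_{kk'},\mu(\zeta)-\mu_k^\star\rangle|\le C\epsilon N$. For small $\epsilon$, therefore,
$$1_{\mathcal V_k^c}\le CN^{-2}\sum_{k'}\langle w_{kk'},Z-\mu(\zeta)\rangle^2 .$$
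Applying Lemma A.2(b) to this inequality and to its square gives
$$E_\zeta\big[1_{\mathcal V_k^c}\langle v,Z-\mu(\zeta)\rangle^2\big]\le C\rho\|v\|^2/N,\qquad\Pr\nolimits_\zeta(\mathcal V_k^c)\le C/N^2 .$$
Each $G_{k'}$ differs from $\langle v_{k'},Z-\mu(\zeta)\rangle$ by a constant of size at most $C\Delta\sqrt N$. Hence
$$E_\zeta(G-G_k)^2\le C\Delta^2/N.\tag{S7}$$

Now
$$E_fG-E_{f^\star}G=\sum_k(\eta_k^2+\pi_k\rho\|v_k\|^2)+\sum_k\big\{\pi_kE_{\zeta_k}(G-G_k)-\pi_k^\star E_{\zeta_k^\star}(G-G_k)\big\}.$$
The first sum is at least $c\Delta^2$. For each term of the second sum, differentiate along the segment from $(\pi_k^\star,\zeta_k^\star)$ to $(\pi_k,\zeta_k)$, keeping $G-G_k$ fixed. The score along this segment has variance at most $C\Delta^2$, by Lemma A.1(a). Cauchy–Schwarz and (S7) bound the term in absolute value by $C\Delta^2/\sqrt N$. Thus $E_fG-E_{f^\star}G\ge c\Delta^2$ for large $N_0$.

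By (S7) and Lemma A.2(b), $E_fG^2+E_{f^\star}G^2\le C(\Delta^2+\Delta^4)$. The inequality
$$(E_fG-E_{f^\star}G)^2\le2h^2(E_fG^2+E_{f^\star}G^2)$$
then gives $h^2\ge c\Delta^2/(1+\Delta^2)$.

*Case 2: $N<N_0$.* By (S1), $A\asymp1$ and $\rho\asymp a_j\asymp1/p$. Let $a_k,a_k^\star$ denote the Dirichlet parameters of the components. The separation assumption gives $\|a_k^\star-a_{k'}^\star\|\ge c/\sqrt p$. So for each pair $k\ne k'$ there are at least $c'p$ taxa on which $a_k^\star-a_{k'}^\star$ has one sign and magnitude at least $c/p$.

We merge the taxa into cells. If $p$ exceeds a large constant, choose disjoint cells of size $\lfloor c'p/K^2\rfloor$, one inside each of these sets. Split the remaining taxa into $2K$ nearly equal cells. For smaller $p$, use single taxa as cells. In both cases the number of cells satisfies $2K\le p_0\le C$. The merged reads follow urns whose parameters $\bar a_k,\bar a_k^\star$ lie in $[c,C]^{p_0}$, and the $\bar a_k^\star$ are at mutual distance at least $c$.

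Let $r=4K-2$. Uniformly over this compact set of merged parameters,
$$\min_\sigma\sum_k\big(|\pi_{\sigma(k)}-\pi_k^\star|+\|\bar a_{\sigma(k)}-\bar a_k^\star\|\big)\le C\Big\|\sum_k\pi_kQ^{(r)}_{\bar a_k}-\sum_k\pi_k^\star Q^{(r)}_{\bar a_k^\star}\Big\|_1\le Ch.\tag{S8}$$
The second inequality is data processing. If the first failed, there would be a convergent sequence of parameter pairs along which the ratio of the $\ell_1$ norm to the left side tends to zero. The two limiting mixtures are equal. By Lemma A.3(a), their parameters agree after relabeling. Dividing the difference of the mixtures by the parameter distance and taking a further limit gives a nontrivial relation that contradicts Lemma A.3(b).

Relabel according to (S8). It remains to recover the individual taxa. Let $P(j,y)$ be the probability under $f$ that the first read is taxon $j$ and the next $r-1$ reads have cell sequence $y$. Define $P^\star$ in the same way under $f^\star$. If $j$ belongs to cell $i$, then
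$$P(j,y)=\sum_k\pi_k\alpha_{kj}\,Q^{(r-1)}_{\bar a_k+e_i}(y)\le C/p .$$
The same bound holds for $P^\star$, so $p\sum_{j,y}(P-P^\star)^2\le Ch^2$. By (S8),
$$(P-P^\star)(j,y)=\sum_k(\pi_k\alpha_{kj}-\pi_k^\star\alpha_{kj}^\star)\,Q^{(r-1)}_{\bar a_k^\star+e_i}(y)+O(h/p).$$
The $K$ laws on the right are linearly independent by Lemma A.3(a), and uniformly so by compactness. Therefore
$$\sum_k(\pi_k\alpha_{kj}-\pi_k^\star\alpha_{kj}^\star)^2\le C\sum_y(P-P^\star)^2(j,y)+Ch^2/p^2 .$$
Sum over $j$ and use $|\pi_k-\pi_k^\star|\le Ch$ to obtain $p\|\alpha_k-\alpha_k^\star\|^2\le Ch^2$. Merging preserves $a_+$, so (S8) also gives $|\bar\zeta_k-\bar\zeta_k^\star|\le Ch$. Together these imply $\rho\|\zeta_k-\zeta_k^\star\|^2\le Ch^2$. ∎

## Supplement B: Proof

Fix a set $\mathcal S$ of exactly $s$ covariates that contains all relevant ones. We say that $\Theta$ is supported on $\mathcal J$ if all covariates outside $\mathcal J$ have zero effect. Put $\bar s=\lfloor c_0n/\log(eq)\rfloor$, where $c_0$ is a small constant chosen below. A set $\mathcal J$ is *admissible* if $\mathcal S\subset\mathcal J$ and $|\mathcal J|\le\bar s$. On $\Omega_{4L}$ we have $\|W_k\|_F\le C\sqrt p$, and hence $d^2(\Theta)\le CN$. Lemmas B.1–B.3 assume the conditions of Theorem 3.1.

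**Lemma B.1.** *With probability at least $1-Ce^{-cn}$, the following hold.*

*(a) $\sum_i(v^\top\tilde x_i)^2\le Cn\|v\|^2$ for all $v$ with at most $\bar s+1$ nonzero entries.*

*(b) For each $\Theta\in\Omega_{4L}$ supported on an admissible set, there are a label $k$ and at least $cn$ indices $i$ with $S_i=k$ for which the vectors $\zeta_1^\star(x_i),\dots,\zeta_K^\star(x_i)$ are at mutual distance at least $c\sqrt p$ and*
$$\min_{k'}\big\{(\pi_{k'}-\pi_k^\star)^2+\rho\|\zeta_{k'}(x_i)-\zeta_k^\star(x_i)\|^2\big\}\ge c\,d^2(\Theta).\tag{S9}$$

*Proof.* For small $c_0$, part (a) follows from Bernstein's inequality, a $1/4$-net of the unit sphere on each support, and a union bound over at most $(q+1)^{\bar s+1}$ supports.

With probability at least $1-Ce^{-cn}$, every cluster has at least $n/(2L)$ members. Let $\mathbb P_k$ be the empirical law of the covariates in cluster $k$, and put $\epsilon_0=1/(8LK^2)$. On a fixed support, the slabs $\{|v^\top\tilde x|\le1/L\}$ have VC dimension at most $C\bar s$. For small $c_0$, the Vapnik–Chervonenkis inequality and the same union bound show, with probability at least $1-Ce^{-cn}$, that
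$$\mathbb P_k(|v^\top\tilde x|\le1/L)\le\omega+\epsilon_0$$
for all $k$ and all unit $v$ with at most $\bar s+1$ nonzero entries.

Consequently, every matrix $V$ with at most $\bar s+1$ nonzero rows satisfies
$$\mathbb P_k\big(\|V^\top\tilde x\|^2<\epsilon_0L^{-2}\|V\|_F^2\big)\le\omega+2\epsilon_0.\tag{S10}$$
Indeed, if this set had larger measure, the integral of $(v^\top\tilde x)^2$ over it would be at least $\epsilon_0L^{-2}\|v\|^2$ for each column $v$ of $V$. Summing over the columns would contradict the definition of the set.

Put $\Delta_{kk'}=(\pi_{k'}-\pi_k^\star)^2+\rho\|W_{k'}-W_k^\star\|_F^2$.

Under alternative (i), choose $k$ to maximize $\min_{k'}\Delta_{kk'}$. This maximum is at least $cd^2(\Theta)$. If it is below $N/(4L^2)$, the separation of the true components makes the minimizing labels a permutation, which proves the claim. Otherwise the claim follows from $d^2\le CN$. Apply (S10) to the matrices $W_{k'}-W_k^\star$ and to the pairwise differences of the true matrices. There are at most $K^2$ matrices, so at least a quarter of cluster $k$ avoids all the exceptional sets.

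Under alternative (ii), use
$$\|\zeta_{k'}(x)-\zeta_k^\star(x)\|\ge\sqrt p\,|\log(\theta_{k'}/\theta_k^\star)|.$$
The same inequality separates the true components at every $x$. Call $k'$ a partner of $k$ if $|\log(\theta_{k'}/\theta_k^\star)|<1/(2L)$. For a label that is not a partner, the expression in (S9) is at least $N/(4L^2)\ge cd^2$ at every $x$. If some $k$ has no partner, choose it. Otherwise the partners define a permutation $\sigma$. Choose $k$ with $\Delta_{k\sigma(k)}\ge d^2/K$ and apply (S10) to $W_{\sigma(k)}-W_k^\star$. A fraction at least $3/(4L)$ of cluster $k$ remains. ∎

We use the following special case of Baraud (2010; Theorem 2 of the arXiv version). Let $\mathcal T$ be a subset of a $D_0$-dimensional vector space with two arbitrary norms $|\cdot|_2$ and $|\cdot|_\infty$. Let $(X_u)_{u\in\mathcal T}$ be a centered process with continuous paths such that
$$\log Ee^{\tau(X_u-X_{u'})}\le\tau^2|u-u'|_2^2/2\qquad\text{for }0\le\tau<1/|u-u'|_\infty.\tag{S11}$$
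Suppose that $u_0\in\mathcal T$, and that $|u-u_0|_2\le r_2$ and $|u-u_0|_\infty\le r_\infty$ on $\mathcal T$. Then, with probability at least $1-e^{-y}$,
$$\sup_u(X_u-X_{u_0})\le18\{r_2\sqrt{D_0+y}+r_\infty(D_0+y)\}.$$

Suppose now that $r_\infty\le C$. Apply this result to the subsets with $r_2^2=2^j(D_0+y)$ at level $y+j+1$, for $j=0,1,\dots$. A union bound shows that, for each fixed $\epsilon>0$, with probability at least $1-e^{-y}$,
$$X_u-X_{u_0}\le\epsilon|u-u_0|_2^2+C_\epsilon(D_0+y)\qquad\text{for all }u\in\mathcal T.\tag{S12}$$

**Lemma B.2.** *With probability at least $1-2e^{-t}-Ce^{-cn}$, for every admissible $\mathcal J$ and every $\Theta\in\Omega_{4L}$ supported on $\mathcal J$,*
$$\ell(\Theta)-\ell(\Theta^\star)\le-cn\,d^2(\Theta)+C(|\mathcal J|b+t).$$

*Proof.* Put $y_{\mathcal J}=t+|\mathcal J|\log(e^2q/s)$. Then $\sum_{\mathcal J}e^{-y_{\mathcal J}}\le e^{-t}$, where the sum runs over admissible sets.

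*Step 1: large $d(\Theta)$.* Condition on all $(x_i,S_i)$, and let $\zeta_i^\circ=\zeta_{S_i}^\star(x_i)$. Bound each fitted mixture above by its largest component density, and each true mixture below by its term $S_i$. This gives
$$\ell(\Theta)-\ell(\Theta^\star)\le n\log L+\max_{z\in\{1,\dots,K\}^n}\sum_i\log\frac{f_{\zeta_{z_i}(x_i)}(m_i)}{f_{\zeta_i^\circ}(m_i)}.$$

Fix $\mathcal J$ and $z$. The arrays $u=(\zeta_{z_i}(x_i))_{i\le n}$, together with $u_0=(\zeta_i^\circ)_{i\le n}$, lie in a subspace of $\mathbb R^{np}$ of dimension at most $C|\mathcal J|p$. Let $X_u$ be the centered version of $\sum_i\log f_{u_i}(m_i)$. Integrate along segments and use Jensen's inequality and Lemma A.1(a). This gives (S11) with $|\cdot|_2=C\sqrt\rho\,\|\cdot\|$ and $|\cdot|_\infty=C\|\cdot\|_\infty$.

By Lemma A.2(c), the mean of the log-likelihood ratio is at most $-c\rho\|u-u_0\|^2$. Apply (S12) with small $\epsilon$ and $y=y_{\mathcal J}+n\log K$, and take a union bound over $\mathcal J$ and $z$. With probability at least $1-e^{-t}$,
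$$\ell(\Theta)-\ell(\Theta^\star)\le-c\rho\sum_i\min_{k'}\|\zeta_{k'}(x_i)-\zeta_i^\circ\|^2+C(n+|\mathcal J|b+t).$$
By (S9), the right side is at most $-cnd^2+C(n+|\mathcal J|b+t)$. This proves the lemma when $d^2\ge C_2$, for a sufficiently large constant $C_2\ge1$.

*Step 2: $d^2(\Theta)\le C_2$.* Condition only on the $x_i$, and suppose that Lemma B.1(a) holds. Let $f_\Theta$ and $f^\star$ be the fitted and true mixtures at $x_i$, and put
$$\chi_{i,\Theta}=\log\frac{f_\Theta(m_i)+f^\star(m_i)}{2f^\star(m_i)}.$$
Concavity of the logarithm gives $\ell(\Theta)-\ell(\Theta^\star)\le2\sum_i\chi_{i,\Theta}$. Also
$$E\chi_{i,\Theta}\le-h^2\big(f^\star,(f_\Theta+f^\star)/2\big)\le-h^2(f^\star,f_\Theta)/16 .$$
On the event of Lemma B.1, Lemma A.4 therefore gives
$$\sum_iE\chi_{i,\Theta}\le-cn\min(1,d^2)\le-cn\,d^2/C_2.\tag{S13}$$

We next check (S11). The set $\Omega_{4L}$ is convex in the coordinates $(\pi,W)$. Along the segment from $\Theta'$ to $\Theta$, the derivative of $\chi_i$ is
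$$\sum_k\frac{\pi_kf_{\zeta_k}}{f+f^\star}\,T_k,\qquad T_k=\frac{\dot\pi_k}{\pi_k}+\langle\dot\zeta_k,\nabla\log f_{\zeta_k}\rangle,$$
where $f=\sum_k\pi_kf_{\zeta_k}$ is the mixture at the current point. The coefficients of the $T_k$ are nonnegative and sum to at most one.

Let $Y=\chi_{i,\Theta}-\chi_{i,\Theta'}$. Apply Jensen's inequality to $\cosh(2\tau\,\cdot)-1$, and use $f^\star/(f+f^\star)\le1$. With the integral taken along the segment, we obtain
$$E\cosh(2\tau Y)\le\int_0^1\sum_k\pi_kE_{\zeta_k}\cosh(2\tau T_k)\le\exp\Big\{C\tau^2\sum_k(\dot\pi_k^2+\rho\|\dot\zeta_k\|^2)\Big\},$$
provided that $\tau\max_k\|\dot\zeta_k\|_\infty\le c$. The last step is Lemma A.1(a), with each score under its own law. By symmetrization, $Ee^{\tau(Y-EY)}\le E\cosh(2\tau Y)$.

Multiply over $i$ and use Lemma B.1(a). For each $\mathcal J$, the centered version of $\sum_i\chi_{i,\Theta}$ satisfies (S11) with
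$$|(\pi,W)|_2^2=Cn\sum_k(\pi_k^2+\rho\|W_k\|_F^2),\qquad|(\pi,W)|_\infty=C\Big(\|\pi\|_\infty+\max_k\sum_l\|(W_k)_{l\cdot}\|_\infty\Big).$$
The dimension is at most $C|\mathcal J|p$, and the second norm is bounded on $\Omega_{4L}$. Apply (S12) at $u_0=\Theta^\star$ with $y=y_{\mathcal J}$, and take a union bound over $\mathcal J$. Evaluate the result at the relabeling of $\Theta$ that attains $d(\Theta)$. For small $\epsilon$, the term $C\epsilon nd^2$ is absorbed by (S13). ∎

We now remove the restriction to sparse parameters. Put
$$R(\Theta)=\sum_{l\notin\mathcal S}\sum_{k=0}^K\|\delta_l^{[k]}\|,\qquad D=sb+t .$$
By Lemma A.1(c), Chernoff's bound and (2),
$$\max_j\sum_iU_j(m_i)\le Cn\rho\tag{S14}$$
with probability at least $1-pe^{-n\rho}\ge1-e^{-n\rho/2}$. Let $\mathcal E$ be the event on which (S14) and the conclusion of Lemma B.2 hold. This is the event in Theorem 3.1.

Suppose that $\Theta,\Theta'\in\Omega_{4L}$ differ only in their covariate effects, by matrices $V^{[k]}$. Jensen's inequality with the posterior cluster probabilities at $\Theta$, followed by Lemma A.1(c), gives
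$$\ell(\Theta')\ge\ell(\Theta)+\langle\nabla\ell(\Theta),V\rangle-\frac12\sum_{i,j,k}U_j(m_i)\,(V^{[k]\top}x_i)_j^2.\tag{S15}$$

**Lemma B.3.** *On $\mathcal E$, every $\Theta\in\Omega_{2L}$ satisfies*
$$\ell(\Theta)-\ell(\Theta^\star)\le-cn\,d^2(\Theta)+CD+Cn\lambda_0R(\Theta).$$

*Proof.* If $R=R(\Theta)=0$, use Lemma B.2. Otherwise, for $l\notin\mathcal S$, put
$$R_l=\sum_{k=0}^K\|\delta_l^{[k]}\|,\quad R_l'=\sum_{k=0}^K\|\delta_l^{[k]}\|_\infty,\quad R'=\sum_{l\notin\mathcal S}R_l',\quad\varpi_l=\frac{R_l}{2R}+\frac{R_l'}{2R'}.$$
Draw $T=\lceil R\sqrt{n\rho/b}\,\rceil$ independent indices with probabilities $\varpi_l$, and let $T_l$ count the draws equal to $l$. Form $\widetilde\Theta$ by multiplying all groups of each covariate $l\notin\mathcal S$ with $\varpi_l>0$ by $T_l/(T\varpi_l)$. Write $\widetilde E$ for expectation over these draws.

The linear constraints are preserved, and $\widetilde E\widetilde\Theta=\Theta$. The rescaled groups have total sup norm at most $2R'$, so $\widetilde\Theta\in\Omega_{4L}$. Since $R\le2L\sqrt p$ and $N\le b$, we have $T\le1+2L\sqrt n$. By (2), for large $C_0$, the parameter $\widetilde\Theta$ is supported on an admissible set of size at most $s+T$.

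Apply (S15) with $\Theta'=\widetilde\Theta$. The linear term has mean zero, and
$$\widetilde E(V^{[k]\top}x_i)_j^2\le\frac1T\sum_{l:\varpi_l>0}\frac{(\beta_{lj}^{[k]})^2}{\varpi_l}.$$
The right side does not depend on $i$, and its sum over $j$ and $k$ is at most $2KR^2/T$. By (S14),
$$\ell(\Theta)\le\widetilde E\ell(\widetilde\Theta)+Cn\rho R^2/T .$$

The covariates outside $\mathcal S$ contribute $\rho\sum_k\sum_{l\notin\mathcal S}\|\beta_l^{[k]}\|^2$ to $d^2$, whatever the permutation. Thus $\widetilde Ed^2(\widetilde\Theta)\ge d^2(\Theta)$. Averaging Lemma B.2 over the draws gives
$$\ell(\Theta)-\ell(\Theta^\star)\le-cnd^2(\Theta)+CD+C(Tb+n\rho R^2/T).$$
By the choice of $T$, the last bracket is at most $b+2n\lambda_0R$. ∎

**Proof of Theorem 3.1.** Work on $\mathcal E$. Criterion (1) is invariant under relabeling, so label $\widehat\Theta$ to attain $d=d(\widehat\Theta)$. The triangle and Cauchy–Schwarz inequalities give
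$$\sum_g\|\delta_g^\star\|-\sum_g\|\widehat\delta_g\|\le C\sqrt{s/\rho}\;d-R(\widehat\Theta).$$
Combine this with the defining inequality for $\widehat\Theta$ and Lemma B.3:
$$cd^2+(\lambda-C\lambda_0)R(\widehat\Theta)\le CD/n+C\lambda\sqrt{s/\rho}\;d .$$
The second term on the left is nonnegative if $\lambda\ge C_0\lambda_0$ and $C_0$ is large. It vanishes if $s=q$. Solving the quadratic inequality proves the bound on $d^2$. Dividing by $N=\rho p$ gives (3). ∎

**Proof of Theorem 3.2.** Take $\pi_k=1/K$, $\beta_0^{[k]}=0$ and $\log(A\theta_k)=(k-1)/L$. Let all $B^{[k]}$ equal a random matrix $V$, constructed as follows. Put $p'=\lfloor p/2\rfloor$ and $q'=\lfloor q/s\rfloor$, and form $s$ disjoint blocks of $q'$ covariates. Independently in each block, choose one row uniformly and set it to $\tau(z,-z)$, with $z$ uniform on $\{\pm1\}^{p'}$. Append a zero if $p$ is odd. All other rows vanish.

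Let $\tau^2=c_1b/(nN)$ with $c_1\le1$. Then $s\tau\le1$, so these parameters belong to the stated class. Let $I$ be the mutual information between $V$ and the data. Compare each model with the one having $V=0$, and use the convexity of KL and Lemma A.1(b). Since the signs are independent,
$$I\le Cn\rho\,E\|V^\top x\|^2\le CnNs\tau^2=Cc_1sb .$$

Let $\widehat V$ be a point of the support of $V$ nearest to $\widehat B^{[1]}$, and put $Y=\langle\widehat V,V\rangle/(2\tau^2)$. Then $|Y|\le sp'$ and
$$\|\widehat B^{[1]}-V\|_F^2\ge\tfrac14\|\widehat V-V\|_F^2=\tau^2(sp'-Y).$$
Apply the variational formula for KL to the joint law of $(V,\widehat V)$ and the product of its marginals. For $\eta>0$ it gives
$$\eta\,EY\le I+s\log\Big(1+\frac{(\cosh\eta)^{p'}-1}{q'}\Big).$$
The choice $\eta=1$ gives $EY\le I+sp'/2$. If $q'\ge4$, the choice $\eta=(\log q')/p'$ gives $EY\le p'I/\log q'+sp'/2$.

Since $b\le C\max(p',1\{q'\ge4\}\log q')$, a small $c_1$ ensures $EY\le3sp'/4$. Markov's inequality for $Y+sp'$ then gives $\Pr(Y\le7sp'/8)\ge1/15$. On this event, $p^{-1}\|\widehat B^{[1]}-V\|_F^2\ge cs\tau^2$. The probability bound holds on average over $V$, and hence for at least one value of $V$. Relabeling has no effect, because all the true $B^{[k]}$ are equal. ∎

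**Proof of Corollary 3.3.** Work on $\mathcal E$. Constants may now depend on $\gamma$, but not on $C_1$. Note that $\rho\varepsilon_n^2=D/n$ and $\lambda_0\le\rho\varepsilon_n$.

Theorem 3.1 gives $\sum_g\|\widehat\delta_g-\delta_g^\star\|^2\le C\varepsilon_n^2$, and (4) gives $\delta_{\min}\ge C_1^{1/\gamma}\varepsilon_n$. Put $\bar w=(2/\delta_{\min})^\gamma$. For large $C_1$,
$$\lambda'w_g\le\lambda'\bar w\le C\rho\varepsilon_n/\sqrt s\quad(\delta_g^\star\ne0),\qquad\lambda'w_g\ge cC_1\rho\varepsilon_n\quad(\delta_g^\star=0).\tag{S16}$$

*Step 1: the rate.* The weighted penalty is not invariant under relabeling, so we first control the effect of a permutation. Put
$$\bar P(\Theta)=\sum_{g=(k,l):\,l\in\mathcal S}\min(w_g,\bar w)\|\delta_g\| .$$
Let $\sigma\Theta^\star$ be the relabeling of $\Theta^\star$ that attains $\check d=d(\check\Theta)$. The capped weights are nonincreasing in $\|\widehat\delta_g\|$. The rearrangement inequality therefore gives $\bar P(\widehat\Theta)\le\bar P(\sigma\widehat\Theta)$. Comparing $\Theta^\star$ with $\widehat\Theta$, and $\sigma\widehat\Theta$ with $\check\Theta$, we obtain
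$$\bar P(\Theta^\star)\le\bar P(\check\Theta)+C\bar w\sqrt s\,(\varepsilon_n+\check d/\sqrt\rho).$$
The weighted penalty at $\Theta^\star$ equals $\bar P(\Theta^\star)$. By (S16) and the optimality of $\check\Theta$,
$$n^{-1}\{\ell(\check\Theta)-\ell(\Theta^\star)\}\ge cC_1\rho\varepsilon_nR(\check\Theta)-CD/n-C\check d\sqrt{D/n}.$$
For large $C_1$, comparison with Lemma B.3 yields
$$n\check d^{\,2}+n\lambda_0R(\check\Theta)\le CD,\qquad\ell(\check\Theta)\ge\ell(\Theta^\star)-CD.\tag{S17}$$

*Step 2: the gradient.* Fix a covariate $l$. Let $G$ be the gradient of $\ell$ at $\check\Theta$ with respect to $(\beta_l^{[k]})_{k\le K}$, projected onto rows with zero sum. By Lemma A.1(c) and (S14), its entries are at most $Cn\rho$ in absolute value. Adding $c_2G/(n\rho)$ to these rows therefore gives a point $\Theta'\in\Omega_{2L}$, for small $c_2$.

Use (S14) and (S15) for a lower bound, and Lemma B.3 and (S17) for an upper bound. For small $c_2$,
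$$c\,\frac{\|G\|_F^2}{n\rho}\le\ell(\Theta')-\ell(\check\Theta)\le CD+C\lambda_0\|G\|_F/\rho .$$
Hence $\|G\|_F\le Cn\rho\varepsilon_n$.

*Step 3: the support.* Let $\mathcal Z=\{k\in\{0,\dots,K\}:\delta_l^{[k]\star}=0\}$ and $z=\sum_{k\in\mathcal Z}\|\check\delta_l^{[k]}\|$. Modify $\check\Theta$ by setting these groups to zero. If some $k_0\ge1$ lies outside $\mathcal Z$, add the removed groups with $k\ge1$ to group $(k_0,l)$. If there is no such $k_0$, those groups already sum to zero.

The resulting point satisfies the linear constraints, and it lies in $\Omega_L$ by the triangle inequality. It differs from $\check\Theta$ only in covariate $l$, by at most $Cz$ in Frobenius norm. By (S16), its penalty term is smaller by at least $(cC_1-C)n\rho\varepsilon_nz$.

Both $\Omega_L$ and the penalty are convex in the covariate effects. By Step 2, the directional derivative of the criterion from $\check\Theta$ toward this point is therefore at least $(cC_1-C)n\rho\varepsilon_nz$. For large $C_1$, optimality forces $z=0$. Thus every null group of $\Theta^\star$ vanishes in $\check\Theta$.

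Finally, by (S17), each group of $\check\Theta$ is within $C\varepsilon_n<\delta_{\min}$ of the corresponding group of $\sigma\Theta^\star$. So $\check\Theta$ has at least as many nonzero groups as $\Theta^\star$, and the two sets of nonzero groups coincide. ∎
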